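# Strong (3F+1)-Robustness Is the Exact Threshold for Partial Resilient Leader-Follower Consensus by Deterministic, Noise-Tolerant State Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the guarantee of the BP-MSR algorithm of Lee and Panagou can be improved. We consider arbitrary time-varying digraphs with $F$-local Byzantine agents. We allow every deterministic algorithm in which agents broadcast only their state and a bounded number of control bits, without knowing who hears them, and we require convergence to survive link errors that tend to zero. For $F\ge1$, at least $4F$ leaders and at least $6F+1$ followers, we prove that no such algorithm guarantees convergence of every normal follower that belongs infinitely often to a strongly $3F$-robust subgraph. Unlimited memory, unique identifiers and a common clock do not help. We also prove that BP-MSR gives this guarantee at $3F+1$. Its robustness requirement is therefore optimal in this class, and exceeds by exactly $F$ the level $2F+1$ familiar from full consensus.

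## I. Introduction

In leader-follower consensus, agents use local communication to track a reference held by a few leaders. Misbehaving agents can divert this process, so resilient algorithms rely on redundant connections. A basic question is how much redundancy they need.

*Mean Subsequence Reduced* (MSR) algorithms remove extreme values before averaging [2], [3]. Suppose each normal agent has at most $F$ adversarial in-neighbors. Then all normal followers track the reference if the whole network is strongly $(2F+1)$-robust over windows of bounded length [4]. An exact condition for a multi-hop MSR algorithm, again over bounded windows, is given in [5]. The level $2F+1$ also appears in resilient estimation [6]. A sufficient condition of level $3F+1$ appears in [7], for an observer that exchanges integer freshness indices.

Reliable broadcast leads to the same level $2F+1$. The *Certified Propagation Algorithm* (CPA) accepts a value once $F+1$ neighbors report it [8], [9], so $2F+1$ informed neighbors suffice. CPA is optimal among safe algorithms when the topology is unknown [10], and it extends to dynamic networks [11]. The impossibility results in [6], [10] split a cut into two sets, either of which could be adversarial. Such arguments rule out the level $2F$, but nothing higher.

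Lee and Panagou [1] recently dropped all assumptions on the network as a whole. Their *Bootstrap Percolation and MSR* (BP-MSR) algorithm achieves *partial* consensus in arbitrary graph sequences. It guarantees convergence of each follower that belongs infinitely often to a strongly $(2F+1)$-robust subgraph of *normal* agents. Adversaries can refuse to activate, so a designer who cannot locate them needs a strongly $(3F+1)$-robust subgraph. This leaves open **whether the additional $F$ is a weakness of BP-MSR or a cost of partial consensus**. To our knowledge, no lower bound beyond $2F+1$ was known for this problem.

*Contributions:* We settle the question for deterministic algorithms that broadcast their state and boundedly many bits, do not know their out-neighbors, and tolerate vanishing link errors.

- We prove that strong $3F$-robustness is insufficient for every such algorithm, given $F\ge1$, at least $4F$ leaders and at least $6F+1$ followers (Theorem 1).
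- We prove that BP-MSR tolerates vanishing errors however rarely followers are activated (Theorem 2). Hence $3F+1$ is the exact threshold. In particular, no algorithm in the class closes the gap between the two bounds on the convergent set in [1] (Corollary 1).
- We show that the threshold falls to $2F+1$ if links are exact, if messages may carry two other real numbers, or if the robust subgraphs recur with bounded gaps (Proposition 1).

## II. Preliminaries

Let $\mathcal G[t]=(\mathcal V,\mathcal E[t])$, $t\in\mathbb Z_{\ge0}$, be simple digraphs. The set $\mathcal V$ consists of $l$ leaders $\mathcal L$ and $f$ followers $\mathcal F$. Agent $i$ has a state $x_i\in\mathbb R$, whose value at the start of step $t$ is $x_i[t]$. We say that an agent *hears* its in-neighbors.

A fixed set $\mathcal A\subset\mathcal V$ of leaders and followers is adversarial and may send arbitrary messages. The remaining agents $\mathcal M$ are *normal*, and $\mathcal L_{\mathcal M}=\mathcal L\cap\mathcal M$. The set $\mathcal A$ is **$F$-local**: at each time, every normal agent hears at most $F$ adversaries.

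The reference $c[t]$ eventually equals a constant $c$. Normal leaders satisfy $x_i[0]=c[0]$ and $x_i[t+1]=c[t]$.

### A. Bootstrap Percolation

**Definition 1 (strongly $r$-robust [3], [6]).** A digraph is strongly $r$-robust with respect to a vertex set $S_1$ if every nonempty vertex set $S_2$ disjoint from $S_1$ has a member with at least $r$ in-neighbors outside $S_2$.

We use the following standard reformulation.

**Lemma 1.** *Let $S\cap S_1=\emptyset$. The subgraph induced by $S_1\cup S$ is strongly $r$-robust with respect to $S_1$ if and only if $S$ can be ordered so that each member hears at least $r$ agents among $S_1$ and its predecessors.*

*Proof.* To build the order, repeatedly apply Definition 1 to the set of members not yet listed. Conversely, the first member of any $S_2\subseteq S$ has $r$ in-neighbors outside $S_2$. ∎

In bootstrap percolation with threshold $r$, leaders start active. In each of $f$ rounds, a follower becomes active if at least $r$ in-neighbors report being active. If $S_1=\mathcal L_{\mathcal M}$ and $S\subseteq\mathcal M$ in Lemma 1, the $k$th follower in the order is active after $k$ rounds, whatever the adversaries report.

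### B. Resilient Consensus

At every time step, BP-MSR [1] runs bootstrap percolation afresh with threshold $2F+1$. Inactive followers keep their states and do not share them. Active agents share their states.

Each active follower then applies the W-MSR rule [2]. It discards the $F$ largest received values above its own and the $F$ smallest below its own, or all of them on a side with fewer than $F$. Its new state is a convex combination of its own value and the retained values, with all weights at least some fixed $\alpha\in(0,1)$.

**Definition 2.** $\mathcal F_r$ is the set of normal followers that, for infinitely many $t$, belong to an induced subgraph of $\mathcal G[t]$ that contains $\mathcal L$ and is strongly $r$-robust with respect to $\mathcal L$. The set $\mathcal F_r^{\mathcal M}$ is defined likewise, with subgraphs of normal agents and with $\mathcal L_{\mathcal M}$ in place of $\mathcal L$.

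Deleting the adversaries from the order in Lemma 1 gives

$$\mathcal F_{r+F}\subseteq\mathcal F_r^{\mathcal M}.\tag{1}$$

Let $\mathcal F_{\mathcal C}$ be the set of normal followers that BP-MSR activates infinitely often. Proposition 1 of [1] states that $\mathcal F^1_{\mathcal C}\subseteq\mathcal F_{\mathcal C}\subseteq\mathcal F^2_{\mathcal C}$. Here $\mathcal F^1_{\mathcal C}=\mathcal F^{\mathcal M}_{2F+1}$, and $\mathcal F^2_{\mathcal C}$ is defined as $\mathcal F_{2F+1}$ with $\mathcal L\cup\mathcal A$ in place of $\mathcal L$.

## III. Problem Statement

We keep the kind of messages that BP-MSR uses and allow arbitrary computation.

**Definition 3.** A **state-broadcast algorithm** has a finite alphabet $\Sigma$ and a number $K$ of rounds per time step. In each round of step $t$, every normal agent sends one pair (symbol in $\Sigma$, its current state) to all its out-neighbors in $\mathcal G[t]$. Followers may update their states after each round.

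Symbols and updates are deterministic functions of the agent's identifier, the time and round, its initial state, and all messages received so far with their senders' identifiers. Leaders may also use the reference so far. These functions may depend on $F$, $\mathcal V$ and $\mathcal L$. Agents have no information about their out-neighbors.

Memory is unlimited, and the updates need not be continuous or remain in any convex hull. Silence is modeled by a symbol that tells receivers to ignore the number. Adversaries can therefore imitate silence, as in the usual Byzantine model. (In [1] they always transmit, which BP-MSR does not exploit.) With deterministic weights, BP-MSR is a state-broadcast algorithm with $\Sigma=\{0,1\}$ and $K=f+1$.

Symbols are received exactly. On each link, a number sent in step $t$ arrives with an additive error of magnitude at most $\eta[t]$. A *run* specifies the graphs, the $F$-local set $\mathcal A$ and its messages, the reference, the initial states and the errors. A follower *converges* if its states, taken round by round, tend to $c$.

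**Definition 4.** An algorithm **attains level $r$** if every follower in $\mathcal F_r$ converges in every run with $\eta[t]\to0$.

Tolerance of vanishing errors is weaker than input-to-state stability with respect to link errors. Some such requirement is needed, because otherwise CPA can test real numbers for exact equality (Proposition 1).

**Problem 1.** Find the smallest level attained by a state-broadcast algorithm.

## IV. Limits of Partial Resilient Leader-Follower Consensus

Consider a follower to which $F$ leaders report $y$ and $F$ others report $y+\delta$. The discrepancy could be a passing link error or a lasting lie. We show that finitely many symbols cannot tell its listeners which it is.

The follower might still warn them through its state. To prevent this, we arrange three groups of followers in a ring, where each group forces the next to converge to $y$. Vanishing errors then erase whatever their states reveal. The ring becomes a credible source of the false value $y$, although all its members are normal.

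Covering a ring by locally legitimate runs follows the method of Fischer, Lynch and Merritt [12]. The prefix in Lemma 4 is analogous to a locking sequence in inductive inference [13], and the final diagonal argument is in the style of Gold [14].

### A. Analysis of Arbitrary State-Broadcast Algorithms

Fix $F\ge1$, $l\ge4F$, $f\ge6F+1$, a number $\bar\eta>0$ and a state-broadcast algorithm. Call a run *tame* if the reference is a constant in $[0,1]$, all followers start at $0$, $\eta[t]\le\bar\eta$ for all $t$, and $\eta[t]\to0$. We will refute the following hypothesis.

**(H)** *In every tame run, every follower in $\mathcal F_{3F}$ converges.*

Choose disjoint groups $Z,P_0,P_1,P_2\subseteq\mathcal L$ and $U_0,U_1,U_2,D_0,D_1,D_2\subseteq\mathcal F$, each of size $F$, and one further follower $o$. Group indices are taken modulo $3$. The runs below have only the edges we specify. In particular, leaders never hear anyone.

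Fix a free ultrafilter on $\mathbb Z_{\ge0}$ and call its members *large*. We use only these standard properties:

- Cofinite sets are large, and large sets are infinite.
- Supersets and finite intersections of large sets are large.
- A function from a cofinite set to a finite set takes exactly one of its values on a large set. We call this its *typical value*.

Let $\lambda_c[t]\in\Sigma^{Kl}$ list the symbols that normal leaders send in step $t$ when they hear no one and the reference is constantly $c$. These symbols might encode $c$, so we first find references that they separate poorly.

**Lemma 2.** *There is $y\in[0,1]$ with the following property. For every $N$ and $\epsilon>0$, there is $v\in[0,1]$ with $0<|v-y|<\epsilon$ such that $\{t:\lambda_v[t]=\lambda_y[t]\}$ is large and contains $\{0,\dots,N-1\}$.*

*Proof.* Let $\lambda^*_c$ be the typical value of $\lambda_c[\cdot]$, and put $\tau_N(c)=(\lambda_c[0],\dots,\lambda_c[N-1],\lambda_c^*)$. Suppose the claim is false. Then each $y\in[0,1]$ has an $N$ and an open interval $I\ni y$ with rational endpoints such that $\tau_N(v)\ne\tau_N(y)$ for every other $v\in I\cap[0,1]$. The triple $(I,N,\tau_N(y))$ determines $y$. There are only countably many such triples, a contradiction. ∎

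Fix this $y$. Define $\pi(x)=y$ if $|x-y|\le\bar\eta$, and $\pi(x)=x$ otherwise. Then

$$|\pi(x)-x|\le\min\{\bar\eta,\ |x-y|\}.\tag{2}$$

A **script** is a finite or infinite sequence of actions, one per time step from time $0$. An action is either *idle* or a *contact* $(j,\delta)$, with index $j\in\{0,1,2\}$ and offset $|\delta|\le\bar\eta/2$.

A script prescribes what $U_0,U_1,U_2$ receive. In an idle step they hear no one. In a contact $(j,\delta)$,

- each member of $U_j$ hears $P_j\cup Z\cup D_j$;
- each member of $U_{j+1}$ hears $U_j\cup Z\cup D_j$;
- the members of $U_{j-1}$ hear no one.

If the contact occurs at time $t$, the following messages are delivered in its $K$ rounds.

| Sender in | Delivered messages |
|---|---|
| $Z$ | its symbols in $\lambda_y[t]$, with the number $y$ |
| $P_j$ | its symbols in $\lambda_y[t]$, with the number $y+\delta$ |
| $D_j$ | those it would send had it started at $0$ and never heard anyone |
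| $U_j$ | the symbols it computes, with $\pi(x)$ in place of its state $x$ |

With initial states $0$, a script determines all states and symbols of $U_0\cup U_1\cup U_2$. It need not describe a tame run.

We say that $g$ **shadows $h$ at $j$** if, whenever $h$ has a contact of index $j$, so does $g$, and the messages then delivered from $U_j$ are the same under both scripts.

**Lemma 3.** *Assume* (H). *Let $g$ be a script with infinitely many contacts of index $j$, whose offsets (of all indices) tend to zero.*

*(a) Under $g$, the states of $U_j$ tend to $y$.*

*(b) If $h$ has infinitely many contacts of index $j$ and $g$ shadows $h$ at $j$, then under $h$ the states of $U_{j+1}$ tend to $y$.*

*Proof.* **First Claim:** Consider a run with reference $y$ and

$$\mathcal A=U_{j-1}\cup P_{j+1}\cup D_j .$$

The group $U_j$ hears the agents prescribed by $g$. The group $D_j$ always hears $Z\cup P_j\cup P_{j-1}$. A nonempty in-neighborhood of a member of $U_j$ is either $P_j\cup Z\cup D_j$ or $U_{j-1}\cup Z\cup D_{j-1}$. Each contains exactly one adversarial group, so $\mathcal A$ is $F$-local.

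The adversaries send the messages prescribed by $g$. The normal groups $Z$ and $D_{j-1}$ send the prescribed messages by following the algorithm. So does $P_j$, once we take the offsets of $g$ as the errors on its links to $U_j$. All other errors are zero. This run is tame, and $U_j$ evolves as under $g$.

At every contact of index $j$, the order $D_j,U_j$ satisfies Lemma 1 with $S_1=\mathcal L$ and $r=3F$. Thus $U_j\subseteq\mathcal F_{3F}$, and (H) gives (a).

**Second Claim:** Extend this run by letting $U_{j+1}$ hear the agents prescribed by $h$. Call the result $\mathcal W_j$. No one hears $U_{j+1}$, so $U_j$ still evolves as under $g$. The new in-neighborhoods are $U_j\cup Z\cup D_j$ and $P_{j+1}\cup Z\cup D_{j+1}$. Again each contains exactly one adversarial group.

The adversaries $P_{j+1}$ and $D_j$ send to $U_{j+1}$ the messages prescribed by $h$. The normal groups $Z$ and $D_{j+1}$ do so by following the algorithm. On the links from $U_j$ we use the error $\pi(x)-x$, where $x$ is the sender's state. By shadowing, these links also deliver the messages prescribed by $h$. Hence $U_{j+1}$ evolves as under $h$.

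By (a) and (2), the run $\mathcal W_j$ is tame. At every contact of index $j$ in $h$, the order $D_j,U_j,U_{j+1}$ satisfies Lemma 1 with $r=3F$. Now (H) gives (b). ∎

Part (b) does not require the offsets of $h$ to vanish. We next construct a script whose offsets stay away from zero and which is shadowed at all three indices.

**Lemma 4.** *Assume* (H). *There are $v\in[0,1]$ with $0<|v-y|\le\bar\eta/2$ and infinite scripts $h,g_0,g_1,g_2$ such that, with $T=\{t:\lambda_v[t]=\lambda_y[t]\}$:*

1. *All contacts of $h$ occur at times in $T$, and all but finitely many have offset $v-y$.*
2. *Every index occurs infinitely often in $h$, and $h$ is idle at infinitely many times in $T$.*
3. *For each $j$, the offsets of $g_j$ tend to zero and $g_j$ shadows $h$ at $j$.*

*Proof.* **[A stable prefix]** Define the *response* to a contact of index $j$ as follows. If every state that $U_j$ sends in that step is within $\bar\eta$ of $y$, the response is the list of symbols that $U_j$ sends. Otherwise it is $\bot$. Responses lie in the finite set $\Sigma^{KF}\cup\{\bot\}$. A response other than $\bot$ determines the messages delivered from $U_j$.

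Given a finite script $a$ and a time $t\ge|a|$, extend $a$ by idle steps and place the contact $(j,\delta)$ at time $t$. Let $s_j(a,\delta,t)$ be the response to this contact, and let $\mu_j(a,\delta)$ be its typical value as $t$ varies.

An *$\epsilon$-extension* of $a$ is a finite script that begins with $a$ and whose further offsets have magnitude at most $\epsilon$. For $0<\epsilon\le\bar\eta/2$, put

$$R_j(a,\epsilon)=\{\mu_j(a',\delta):\ a'\text{ is an }\epsilon\text{-extension of }a,\ |\delta|\le\epsilon\}.$$

If $a'$ is an $\epsilon$-extension of $a$ and $0<\epsilon'\le\epsilon$, then $R_j(a',\epsilon')\subseteq R_j(a,\epsilon)$. Choose $(a^*,\epsilon^*)$ to minimize the integer $\sum_j|R_j(a,\epsilon)|$, and write $R_j^*=R_j(a^*,\epsilon^*)$. By minimality, for every $j$,

$$R_j(a,\epsilon)=R_j^*\quad\text{for every }\epsilon^*\text{-extension }a\text{ of }a^*\text{ and every }\epsilon\in(0,\epsilon^*].\tag{3}$$

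**[Excluding $\bot$]** Suppose $\bot\in R_j^*$. Start with $a=a^*$ and repeat the following for $m=1,2,\dots$. By (3), there are an $(\epsilon^*/m)$-extension $a'$ of $a$ and an offset $|\delta|\le\epsilon^*/m$ with $\mu_j(a',\delta)=\bot$. Extend $a'$ by idle steps and by the contact $(j,\delta)$, placed at a time when the response is $\bot$. Take the result as the new $a$.

The limiting script has offsets tending to zero and infinitely many contacts of index $j$ with response $\bot$. This contradicts Lemma 3(a). Hence $\bot\notin R_j^*$.

**[Constructing the scripts]** Take $v$ from Lemma 2 with $N=|a^*|$ and $\epsilon=\epsilon^*$, and put $\delta^*=v-y$. Start with $h=g_0=g_1=g_2=a^*$. All four scripts will remain $\epsilon^*$-extensions of $a^*$.

At stage $m=1,2,\dots$, let $j=m\bmod3$ and $b=\mu_j(h,\delta^*)$. Then $b\in R_j^*$, so $b\ne\bot$. By (3), there are an $(\epsilon^*/m)$-extension $g'$ of $g_j$ and an offset $|\delta'|\le\epsilon^*/m$ with $\mu_j(g',\delta')=b$. The set

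$$\{t\in T:\ t\ge\max(|h|,|g'|),\ \ s_j(h,\delta^*,t)=b=s_j(g',\delta',t)\}$$

is large. Choose $t$ in this set so late that $T$ meets $[\,|h|,t)$. Extend $h$ by idle steps and the contact $(j,\delta^*)$ at time $t$. Replace $g_j$ by $g'$ followed by idle steps and the contact $(j,\delta')$ at time $t$.

Properties 1 and 2 hold in the limit by construction, and the offsets of each $g_j$ tend to zero. A contact of index $j$ in $h$ either lies in the common prefix $a^*$, or was added together with a simultaneous contact of $g_j$ that has the same response $b\neq\bot$. Thus $g_j$ shadows $h$ at $j$. ∎

**Theorem 1.** *Let $F\ge1$, $l\ge4F$, $f\ge6F+1$ and $\bar\eta>0$. Every state-broadcast algorithm has a run with a constant reference, $\eta[t]\le\bar\eta$ and $\eta[t]\to0$, in which some follower in $\mathcal F_{3F}$ does not converge. In particular, no state-broadcast algorithm attains level $3F$.*

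*Proof.* Assume (H), and take $v,T,h,g_0,g_1,g_2$ from Lemma 4. Applying Lemma 3(b) for $j=0,1,2$ shows that

$$\text{under }h,\text{ all states of }U_0\cup U_1\cup U_2\text{ tend to }y.\tag{4}$$

**[The inputs of $o$]** Let $T_0$ be the infinite set of times in $T$ at which $h$ is idle. For $X\subseteq T_0$, define the *$X$-input* of $o$ as follows.

- At each contact of index $0$ in $h$, it hears $U_0\cup Z\cup D_0$ and receives what $h$ prescribes for $U_1$.
- At each $t\in X$, it hears $P_0\cup P_1\cup P_2$ and receives their symbols in $\lambda_y[t]=\lambda_v[t]$, with the number $v$.
- At all other times it hears no one.

If $X$ is finite, we can give $o$ this input in the run $\mathcal W_0$ built from $g_0$ and $h$, whose reference is $y$. At contacts of index $0$ we use the same messages and errors as for $U_1$. At times in $X$, the only adversarial group that $o$ hears is $P_1$, and the links from $P_0\cup P_2$ carry the error $v-y$. The run remains tame because $X$ is finite.

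The order $D_0,U_0,o$ shows that $o\in\mathcal F_{3F}$ in this run. By (H), the state of $o$ tends to $y$ under the $X$-input for every finite $X$.

Now choose $t_1<t_2<\cdots$ in $T_0$ recursively, taking $t_m$ so late that

$$|x_o[t_m]-y|<|v-y|/2\tag{5}$$

under the $\{t_1,\dots,t_{m-1}\}$-input. Put $X=\{t_1,t_2,\dots\}$. The state $x_o[t_m]$ depends only on inputs before $t_m$, so (5) holds for all $m$ under the $X$-input.

**[A run with reference $v$]** Let the reference be $v$ and let $\mathcal A=Z$, which is $F$-local because $|Z|=F$. The groups $U_j$ hear the agents prescribed by $h$, and $o$ hears those prescribed by the $X$-input. We deliver the prescribed messages as follows.

- The adversaries $Z$ send them directly.
- Each $D_j$ is normal and hears no one, so it sends them by following the algorithm.
- Each $P_j$ is normal and is heard only at times in $T$, so its symbols are the prescribed ones. In a contact with offset $\delta$, its links need the error $y+\delta-v$. This has magnitude at most $\bar\eta$ and is zero for all but finitely many contacts. No error is needed at times in $X$.
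- Each $U_j$ is normal, and its outgoing links carry the error $\pi(x)-x$.

By induction on rounds, the groups $U_j$ evolve as under $h$, and $o$ receives the $X$-input. By (2) and (4), the run is tame.

At each time in $X$, the follower $o$ hears $3F$ leaders. Hence $o\in\mathcal F_{3F}$, and (H) gives $x_o[t]\to v$. This contradicts (5). ∎

**Remark 1.** No adversary in the proof sends different messages to different out-neighbors. The theorem therefore also holds when adversaries must broadcast. The failing graph sequence depends on the algorithm.

### B. Analysis of the BP-MSR Algorithm

The convergence theorem of [1] concerns exact links, and its proof iterates a contraction over windows of one fixed length. We need to handle both link errors and unbounded gaps between activations, so we give a separate argument.

Consider a run of BP-MSR with $p=|\mathcal F_{\mathcal C}|\ge1$, and translate the states so that $c=0$. Fix a finite $\eta>\limsup_t\eta[t]$. Choose $t_0$ after which normal leaders have state $0$, errors are at most $\eta$, and no normal follower outside $\mathcal F_{\mathcal C}$ is active.

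Put $M_0=\eta\alpha^{-p}/(1-\alpha)$. For $M\ge M_0$, define

$$\theta_0=0,\qquad\theta_k=\alpha\theta_{k-1}+(1-\alpha)M+\eta,\qquad S_k[t]=\{i\in\mathcal F_{\mathcal C}:x_i[t]\le\theta_k\}.$$

Then $\theta_k=(1-\alpha^k)\big(M+\eta/(1-\alpha)\big)$ increases with $k$, and

$$\theta_p\le M-\alpha^p(M-M_0)\le M.\tag{6}$$

**Lemma 5.** *Let $t\ge t_0$ and $1\le k\le p$, and suppose $x_i[t]\le M$ for all $i\in\mathcal F_{\mathcal C}$.*

*(a) $S_{k-1}[t]\subseteq S_k[t+1]$.*

*(b) If some member of $\mathcal F_{\mathcal C}\setminus S_{k-1}[t]$ is active at $t$, then $|S_k[t+1]|>|S_{k-1}[t]|$.*

*(c) Otherwise, $S_k[t]\subseteq S_k[t+1]$.*

*Proof.* Let $i$ be an active normal follower. If it retains a value above its own, it has discarded $F$ values at least as large. One of these $F+1$ values comes from a normal agent. Thus every value it uses is at most $M+\eta$. If it also uses a value at most $\theta_{k-1}+\eta$, then $x_i[t+1]\le\theta_k$, because that value has weight at least $\alpha$ and $\theta_{k-1}\le M$.

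Active followers use their own values and inactive followers do not move. This proves (a) and (c).

For (b), take a member $i$ of $\mathcal F_{\mathcal C}\setminus S_{k-1}[t]$ that is activated in the earliest round. It hears at least $F+1$ normal agents activated before it, and these are leaders or members of $S_{k-1}[t]$. Their received values are at most $\theta_{k-1}+\eta$. Either $x_i[t]\le\theta_{k-1}+\eta$, or all these values lie below $x_i[t]$ and at least one is retained. In both cases $i\in S_k[t+1]$. Together with (a), this proves (b). ∎

**Theorem 2.** *In every run of BP-MSR with an $F$-local adversary set and an eventually constant reference, each $i\in\mathcal F_{\mathcal C}$ satisfies*

$$\limsup_{t\to\infty}|x_i[t]-c|\le\frac{\alpha^{-f}}{1-\alpha}\,\limsup_{t\to\infty}\eta[t].$$

*In particular, BP-MSR attains level $3F+1$.*

*Proof.* We may assume that the right side is finite. Let $Q_k[t]$ be the statement $|S_k[t]|\ge k$, so that $Q_0[t]$ always holds. If all states in $\mathcal F_{\mathcal C}$ are at most $M$ at time $t\ge t_0$, then Lemma 5(b) and (c) give

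$$Q_{k-1}[t]\text{ and }Q_k[t]\ \Longrightarrow\ Q_k[t+1].\tag{7}$$

**[Boundedness]** Choose $M\ge M_0$ so large that $x_i[t_0]\le\theta_1$ for all $i\in\mathcal F_{\mathcal C}$. Then $Q_1,\dots,Q_p$ hold at $t_0$. By (6), $Q_p[t]$ implies that all states in $\mathcal F_{\mathcal C}$ are at most $M$ at time $t$. By (7), all the $Q_k$ therefore hold forever. Hence

$$M^*=\limsup_{t\to\infty}\max_{i\in\mathcal F_{\mathcal C}}x_i[t]<\infty .$$

**[Asymptotic bound]** Suppose $M^*>M_0$, and take any $M>M^*$. From some time on, all states in $\mathcal F_{\mathcal C}$ are at most $M$. We show by induction on $k\le p$ that $Q_k$ eventually holds forever.

Suppose that the bound $M$ and $Q_{k-1}$ hold from time $t'\ge t_0$ on. By (7), it suffices to find one $t\ge t'$ at which $Q_k[t]$ holds. If there is none, then $S_{k-1}[t]=S_k[t]$ has exactly $k-1$ members for all $t\ge t'$. By Lemma 5(a), this set does not change with $t$. Since $k-1<p$, some member of $\mathcal F_{\mathcal C}$ outside it is eventually active. Lemma 5(b) then gives $Q_k$, a contradiction.

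Thus $Q_p$ eventually holds forever, and (6) gives $M^*\le M-\alpha^p(M-M_0)$. Letting $M\downarrow M^*$ contradicts $M^*>M_0$. Hence $M^*\le M_0$.

The same argument applies to the negated states. Letting $\eta\downarrow\limsup_t\eta[t]$ and using $p\le f$ proves the bound. Finally, (1) gives $\mathcal F_{3F+1}\subseteq\mathcal F^{\mathcal M}_{2F+1}\subseteq\mathcal F_{\mathcal C}$. ∎

**Remark 2.** The proof uses percolation only to order the active normal followers so that each hears $F+1$ normal agents among the leaders and its predecessors. If the entire graph is always strongly $(2F+1)$-robust, Lemma 1 supplies such an order of all normal followers. Plain W-MSR then achieves full consensus under vanishing errors. Link errors alone are therefore not the cause of the additional $F$.

### C. Convergent Set Analysis

**Corollary 1.** *Let $F\ge1$, $l\ge4F$ and $f\ge6F+1$. The smallest level attained by a state-broadcast algorithm is $3F+1$. Moreover, under vanishing errors:*

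- *BP-MSR guarantees convergence of $\mathcal F^1_{\mathcal C}=\mathcal F^{\mathcal M}_{2F+1}$, and no state-broadcast algorithm guarantees convergence of $\mathcal F^{\mathcal M}_{2F}$.*
- *No state-broadcast algorithm guarantees convergence of $\mathcal F^2_{\mathcal C}$.*

*Proof.* By (1), $\mathcal F_{3F}\subseteq\mathcal F^{\mathcal M}_{2F}$. By Lemma 1 and $3F\ge2F+1$, we have $\mathcal F_{3F}\subseteq\mathcal F_{2F+1}\subseteq\mathcal F^2_{\mathcal C}$. Apply Theorems 1 and 2. ∎

These statements concern guarantees over all graph sequences. Another algorithm may outperform BP-MSR on particular sequences.

No algorithm of any kind guarantees convergence of $\mathcal F_{2F}$. Indeed, a follower could hear $2F$ leaders, half behaving as if the reference were $0$ and half as if it were $1$, and either half could be adversarial. We now show that this classical obstruction is the only one if any of three features of our setting is removed. The constructions adapt CPA [8], [9] and fault-tolerant interval intersection [15], [16].

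For $i\in\mathcal F_{2F+1}$, call a time *good* if $i$ then belongs to a subgraph as in Definition 2.

**Proposition 1.** *In each of the following cases, there is a deterministic algorithm under which every $i\in\mathcal F_{2F+1}$ converges.*

*(a) Links are exact. The algorithm is state-broadcast.*

*(b) Errors vanish, and messages may carry two real numbers other than the state.*

*(c) The good times of $i$ have bounded gaps, with an unknown bound. The algorithm is state-broadcast, and errors are arbitrary.*

*Proof.* We consider only steps after the leaders' states have reached $c$. As in (1), at a good time $i$ belongs to an order of normal followers in which each hears $F+1$ agents among the normal leaders and its predecessors.

(a) Restart CPA in every step and run it for $f$ rounds. Leaders start marked, and agents announce their marks by a symbol. A follower that receives the same number from $F+1$ marked in-neighbors adopts it and becomes marked. By induction, normal followers adopt only $c$. At a good time, $i$ does so.

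(b) In every step, leaders set $\underline x=\overline x=c$. Followers start with $\underline x=-\infty$ and $\overline x=+\infty$, where infinite values are sent as symbols. In each of $f$ rounds, a follower with at least $F+1$ in-neighbors sets $\underline x$ to the $(F+1)$th largest lower value received, and $\overline x$ to the $(F+1)$th smallest upper value received. It finally sets

$$x[t+1]=\min\{\max\{x[t],\underline x\},\overline x\}.$$

By induction, after round $k$ all normal agents have $\underline x\le c+k\eta[t]$ and $\overline x\ge c-k\eta[t]$. Hence $|x_i[t+1]-c|\le\max\{|x_i[t]-c|,f\eta[t]\}$. At a good time, the first $k$ followers in the order also have both numbers within $k\eta[t]$ of $c$ after round $k$. Then $|x_i[t+1]-c|\le f\eta[t]$, and convergence follows.

(c) Divide time into blocks, the $m$th having $m(2m+1)$ steps. At the start of block $m$, leaders round their state by a common rule to a nearest point of $2^{-m}\mathbb Z\cap[-2^m,2^m)$. This point is described by $2m+1$ bits. Each bit is propagated for $m$ consecutive steps by the procedure in (a), using symbols only.

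A follower that obtains all bits of a block adopts the corresponding point. Accepted bits are correct, and $i$ obtains all of them once $m$ exceeds its gaps. The adopted points tend to $c$. ∎

## V. Illustrative Example

We show the conflict behind Theorem 1 for BP-MSR itself, with $F=1$, equal weights and exact links. The leaders are $p_0,p_1,p_2,z$ and the followers are $u,d,o$. In $\mathcal G_1$, follower $u$ hears $\{p_0,z,d\}$ and $o$ hears $\{u,z,d\}$. In $\mathcal G_2$, follower $o$ hears $\{p_0,p_1,p_2\}$. There are no other edges.

*1) Activation threshold 3:* Use $\mathcal G_1$ at all times, and also let $d$ hear $\{p_0,p_1,p_2\}$. The order $d,u,o$ shows that the entire graph is strongly $3$-robust. Let $d$ be an adversary that reports being inactive. Then $u$ counts two active in-neighbors and $o$ counts one. Neither ever updates, although both belong to $\mathcal F_3$.

*2) Activation threshold 2:* Lowering the threshold activates both followers, but causes another failure. Alternate $\mathcal G_1$ and $\mathcal G_2$, with reference $1$, $x_u[0]=0$ and $x_o[0]\in(0,1)$. Let $z$ be the adversary, reporting that it is active and has state $0$. Follower $d$ is normal and inactive.

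In $\mathcal G_1$, follower $u$ is active, discards the value $1$, and stays at $0$. Hence $x_o$ is mapped to $x_o/2$ in $\mathcal G_1$ and to $(x_o+2)/3$ in $\mathcal G_2$. It approaches the cycle $2/5,\,4/5$, although $o$ hears three normal leaders at every second step.

## VI. Conclusions

We determined the robustness that partial resilient leader-follower consensus requires when deterministic agents broadcast their states and boundedly many bits and must tolerate vanishing link errors. With $F\ge1$, at least $4F$ leaders and at least $6F+1$ followers, the exact level is $3F+1$, and BP-MSR attains it. Additional memory, identifiers, rounds or control bits cannot lower it. The lower bound does not cover randomized algorithms, undirected graphs, or agents that know their out-neighbors.
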